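# Which Noise Schedules Are Spectral? Admissibility of DDIM Schedules on Gaussian Data

Claude

*Autonomous unpublished manuscript*

## Abstract

On Gaussian data, DDIM with the exact denoiser is a linear filter, and its noise schedule can be optimized for the covariance spectrum. We study the inverse question: which schedules are optimal for *some* spectrum, and which can be beaten on *all* spectra at once? We fix positive, finite end noise levels and measure the discretization error alone.

At every step count, a schedule can be improved on all Gaussian targets simultaneously unless
$$F(\sigma_{s-1}\sigma_s)+F(\sigma_s\sigma_{s+1})=2F(\sigma_s^2)$$
holds at all interior levels for a nonconstant operator monotone function $F$. For sufficiently fine schedules we prove the converse, and show that the solutions are exactly the limits of optimal schedules. The criterion separates the standard heuristics. The EDM schedule with $\rho>1$ is, at every step count, the unique KL-optimal schedule of some covariance matrix. The linear and sigmoid schedules are, at all large step counts, beaten by a constant factor on every eigenvalue by a schedule that does not depend on the data.

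## 1 Introduction

A diffusion sampler visits finitely many noise levels, and their placement affects the quality of its output. Most placements in use were designed by hand [3–7]. Benita, Elad and Keshet [1] proposed a way to compute one. For a Gaussian target they write DDIM [2] as a spectral transfer function, and numerically minimize the Wasserstein-2 distance or the KL divergence over all schedules. The minimizers, which they call *spectral schedules*, resemble the EDM schedule or tuned cosine and sigmoid curves, depending on the data. They read this resemblance as a partial justification of those heuristics.

This raises a question about the range of the method. A covariance can have arbitrarily many eigenvalues, while a schedule has few parameters. If every decreasing curve were optimal for some covariance, resemblance to an optimum would say little. If not, there may be schedules that no Gaussian model would recommend, and that can be improved without knowing the data.

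In this work we show that the second alternative holds, and we identify the obstruction. The DDIM error along each eigenvector is exactly a weighted distance to the schedule. The positive combinations of these weights, together with their limits, are the derivatives of the operator monotone functions of matrix analysis.

Our contributions concern DDIM with Gaussian targets, the exact denoiser, and exact reference marginals at fixed end levels $0<a<b<\infty$. (i) At every step count $S$, we show that a schedule with no operator monotone certificate is uniformly improvable. (ii) For fine schedules, we prove that having a certificate, being unimprovable, and being a limit of spectral schedules are equivalent. (iii) As part of the converse, we show that the optimization problem has a single critical point for every covariance once $S$ exceeds a constant times $b/a$, and that this order is sharp. (iv) We classify smooth schedule families as $S\to\infty$, and apply the classification to the common heuristics.

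## 2 Background

We use the variance-exploding parameters $\sigma_s^2=(1-\bar\alpha_s)/\bar\alpha_s$. Fix $0<a<b<\infty$ and $S\ge2$, and put $R=b/a$. A *schedule* $\boldsymbol\sigma$ is a sequence
$$a=\sigma_0<\sigma_1<\dots<\sigma_S=b .$$
Schedules that are compared always share $a$, $b$ and $S$.

Let the target be $\mathcal N(\boldsymbol\mu,\boldsymbol\Sigma)$, in any finite dimension $d$, with eigenvalues $\lambda_1,\dots,\lambda_d>0$. A DDIM step is
$$\mathbf x_{s-1}=\frac{\sigma_{s-1}}{\sigma_s}\mathbf x_s+\Big(1-\frac{\sigma_{s-1}}{\sigma_s}\Big)\Big(\boldsymbol\mu+\boldsymbol\Sigma(\boldsymbol\Sigma+\sigma_s^2\mathbf I)^{-1}(\mathbf x_s-\boldsymbol\mu)\Big).$$
Along an eigenvector with eigenvalue $\lambda$, it multiplies the centered signal by $(\lambda+\sigma_{s-1}\sigma_s)/(\lambda+\sigma_s^2)$. The product of these gains is the transfer function $\mathbf D_1$ of [1].

To isolate discretization error we follow [9]. The sampler starts from $\mathcal N(\boldsymbol\mu,\boldsymbol\Sigma+b^2\mathbf I)$, and its output is compared with $\mathcal N(\boldsymbol\mu,\boldsymbol\Sigma+a^2\mathbf I)$. The output mean is then exact. The output variance along $\lambda$ is $(\lambda+a^2)e^{-E_\lambda}$, where
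$$E_\lambda(\boldsymbol\sigma)=\sum_{s=1}^S\log\frac{(\lambda+\sigma_{s-1}^2)(\lambda+\sigma_s^2)}{(\lambda+\sigma_{s-1}\sigma_s)^2}.\tag{1}$$
The two losses take the form
$$\mathcal L_{\boldsymbol\Sigma}(\boldsymbol\sigma)=\sum_{i=1}^d c(\lambda_i)\,\phi\big(E_{\lambda_i}(\boldsymbol\sigma)\big).\tag{2}$$
For $D_{\rm KL}(\text{reference}\,\|\,\text{output})$ we have $c=1$ and $\phi(E)=\frac12(e^E-1-E)$. For the squared Wasserstein-2 distance we have $c=\lambda+a^2$ and $\phi(E)=(1-e^{-E/2})^2$. The objectives in [1] start from white noise and compare with the clean target. The two conventions agree as $a\to0$ and $b\to\infty$. Unless a loss is named, our statements hold for each of the two.

**Definition 2.1.** A schedule is *spectral* if it minimizes $\mathcal L_{\boldsymbol\Sigma}$ for some $\boldsymbol\Sigma$. A schedule $\boldsymbol\tau$ *dominates* $\boldsymbol\sigma$ if $E_\lambda(\boldsymbol\tau)\le E_\lambda(\boldsymbol\sigma)$ for all $\lambda>0$, with strict inequality for some $\lambda$. A schedule is *admissible* if no schedule dominates it.

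## 3 Analysis of the transfer function

### 3.1 The error as a distance to the schedule

We pass to logarithmic coordinates:
$$u_s=\log\sigma_s^2,\qquad h_s=u_s-u_{s-1},\qquad m_s=\tfrac12(u_{s-1}+u_s),\qquad h=\max_s h_s,\qquad I=[u_0,u_S].$$
Gradients and Hessians are taken in $(u_1,\dots,u_{S-1})$. For a positive smooth weight $p$, define
$$J_p(\boldsymbol\sigma)=\int_I p(u)\,\min_s|u-u_s|\,du .$$

**Lemma 3.1.** *We have $E_\lambda=J_{k_\lambda}$, where $k_\lambda(u)=\lambda e^u/(\lambda+e^u)^2$ is the logistic probability density centered at $\log\lambda$. In particular, $0<E_\lambda\le h/2$.*

*Proof.* If $\Phi''=p$, integration by parts on each half of each gap gives
$$J_p=\sum_{s=1}^S\big[\Phi(u_{s-1})+\Phi(u_s)-2\Phi(m_s)\big].\tag{3}$$
For $\Phi(u)=\log(\lambda+e^u)$, this is (1). ∎

### 3.2 Mixing over the spectrum

A function $F:(0,\infty)\to\mathbb R$ is *operator monotone* if $0\prec\mathbf A\preceq\mathbf B$ implies $F(\mathbf A)\preceq F(\mathbf B)$ for matrices of every size. Löwner's theorem [14] gives two equivalent conditions. The first is that $F$ continues analytically to the upper half-plane with $\operatorname{Im}F\ge0$. The second is that
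$$F'(z)=\int_{[0,\infty]}\Big(\frac{1+\lambda}{z+\lambda}\Big)^2\nu(d\lambda)\tag{4}$$
for a finite positive measure $\nu$, where the integrand is $1$ at $\lambda=\infty$. The measure is unique, and it has finite support exactly when $F$ is rational. Standard examples are $\rho z^{1/\rho}$ for $|\rho|\ge1$, and $\log z$, whose measure has full support.

Put $\kappa_\lambda(u)=e^u(1+\lambda)^2/(e^u+\lambda)^2$, with $\kappa_\infty(u)=e^u$. For $0<\lambda<\infty$ this is a positive multiple of $k_\lambda$. It depends continuously on $\lambda\in[0,\infty]$, uniformly on $I$. Let $\mathcal P$ be the set of weights $p=\int\kappa_\lambda\,\nu(d\lambda)$ with $\nu\ne0$ finite and positive. By (4), these are exactly the functions $p(u)=\frac{d}{du}F(e^u)$ with $F$ nonconstant and operator monotone. Differentiating (3) gives
$$\partial_sJ_p=\int_{m_s}^{u_s}p-\int_{u_s}^{m_{s+1}}p=2F(\sigma_s^2)-F(\sigma_{s-1}\sigma_s)-F(\sigma_s\sigma_{s+1}).\tag{5}$$

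**Definition 3.2.** A schedule is a *Löwner schedule* if some nonconstant operator monotone $F$, called a *certificate*, satisfies
$$F(\sigma_{s-1}\sigma_s)+F(\sigma_s\sigma_{s+1})=2F(\sigma_s^2),\qquad s=1,\dots,S-1.\tag{6}$$
Equivalently, it is a critical point of $J_p$ for some $p\in\mathcal P$.

The chain rule connects these weights to the losses. At any schedule $\boldsymbol\sigma$,
$$\nabla\mathcal L_{\boldsymbol\Sigma}(\boldsymbol\sigma)=\nabla J_q(\boldsymbol\sigma),\qquad q=\sum_i c(\lambda_i)\,\phi'\big(E_{\lambda_i}(\boldsymbol\sigma)\big)\,k_{\lambda_i}\in\mathcal P.\tag{7}$$

## 4 Admissible and spectral schedules

### 4.1 A necessary condition at every step count

**Theorem 4.1.** *If $\boldsymbol\sigma$ is not a Löwner schedule, there are a schedule $\boldsymbol\tau$ and a number $\theta<1$ such that*
$$E_\lambda(\boldsymbol\tau)\le\theta\,E_\lambda(\boldsymbol\sigma)\qquad\text{for all }\lambda>0.$$
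*Every admissible schedule, and every schedule that is a limit of spectral schedules, is a Löwner schedule.*

*Proof.* The set $\{\nabla J_{\kappa_\lambda}(\boldsymbol\sigma):\lambda\in[0,\infty]\}$ is compact, and by hypothesis its convex hull omits $0$. Hence some vector $\xi$ satisfies $\xi\cdot\nabla J_{\kappa_\lambda}(\boldsymbol\sigma)\le-1$ for all $\lambda$.

The values and Hessians of $J_{\kappa_\lambda}$ are bounded uniformly in $\lambda$. For small $\varepsilon>0$, moving the interior points by $\varepsilon\xi$ therefore lowers every $J_{\kappa_\lambda}$ by at least $\varepsilon/2$. This is at least a fixed fraction of its value, which proves the first claim.

The same $\xi$ works at all nearby schedules. Thus no schedule near $\boldsymbol\sigma$ is spectral. ∎

In one case the improvement is explicit.

**Proposition 4.2.** *If $\sigma_s$ exceeds the arithmetic mean of $\sigma_{s-1}$ and $\sigma_{s+1}$, replacing it by that mean strictly lowers every $E_\lambda$. The same holds if $\sigma_s$ is below their harmonic mean and is replaced by the harmonic mean.*

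*Proof.* The weight $k_\lambda$ corresponds to the increasing concave function $F(z)=z/(z+\lambda)$. While $\sigma_s$ exceeds the arithmetic mean,
$$F(\sigma_{s-1}\sigma_s)+F(\sigma_s\sigma_{s+1})\le2F\Big(\sigma_s\frac{\sigma_{s-1}+\sigma_{s+1}}2\Big)<2F(\sigma_s^2),$$
so $\partial_sE_\lambda>0$ by (5). The second claim follows because (1) is invariant under $(\sigma,\lambda)\mapsto(1/\sigma,1/\lambda)$. ∎

### 4.2 The converse for fine schedules

Equation (6) is a first-order condition for a nonconvex problem, so its sufficiency needs a separate argument. Let $C_0$ be a sufficiently large absolute constant. Call a schedule *fine* if
$$S\ge C_0R\qquad\text{or}\qquad C_0\,S\,h^2<1 .$$
The first condition places no restriction on the shape of the schedule. The second holds for the geometric schedule as soon as $S>4C_0\log^2R$.

**Theorem 4.3.** *For a fine schedule $\boldsymbol\sigma$, the following are equivalent:*

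1. *$\boldsymbol\sigma$ is admissible;*
2. *$\boldsymbol\sigma$ is a Löwner schedule;*
3. *$\boldsymbol\sigma$ is a limit of spectral schedules.*

*If a fine schedule has a non-rational certificate, it is the unique minimizer of $\mathcal L_{\boldsymbol\Sigma}$ for some finite-dimensional $\boldsymbol\Sigma$.*

The proof is in Appendix C. Its main step, in Appendix A, shows that the Hessian of $J_p$ is positive definite at every critical point. After a change of variables, the negative part of the Hessian cancels up to fourth order in the gaps, and Hardy's inequality absorbs the remainder.

The same estimate bears on the observation in [1] that different initializations led to the same optimum.

**Theorem 4.4.** *If $S\ge C_0R$, then for every $\boldsymbol\Sigma$ the loss $\mathcal L_{\boldsymbol\Sigma}$ has exactly one critical schedule, which is its global minimizer. If $2\le S\le R/C_0$, there is a $\boldsymbol\Sigma$ with two distinct eigenvalues for which $\mathcal L_{\boldsymbol\Sigma}$ has at least two local minimizers.*

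The proof is in Appendix B.

### 4.3 Families of schedules

Heuristics specify a schedule for all $S$ at once. A *clock* is a $C^1$ function $t:[a,b]\to\mathbb R$ with $t'>0$. It defines the schedule $\boldsymbol\sigma^{t,S}$ whose values $t(\sigma_s)$ are equally spaced. We call $t$ a *Löwner clock* if some operator monotone $F$ satisfies
$$t'(\sigma)^2=F'(\sigma^2)\qquad\text{for all }\sigma\in[a,b].\tag{8}$$

**Theorem 4.5.** *Let $t$ be a clock.*

*(a) If $t$ is a Löwner clock, there are spectral schedules $\boldsymbol\tau^S$ such that, as $S\to\infty$,*
$$\max_s|\tau^S_s-\sigma^{t,S}_s|\to0,\qquad\sup_{\lambda>0}\Big|\frac{E_\lambda(\boldsymbol\tau^S)}{E_\lambda(\boldsymbol\sigma^{t,S})}-1\Big|\to0 .$$
*In particular, for each $\theta<1$ and all large $S$, no schedule improves on $\boldsymbol\sigma^{t,S}$ by the factor $\theta$ at every $\lambda$.*

*(b) Otherwise, there are a clock $\tilde t$, a number $\theta<1$ and an integer $S_0$ such that*
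$$E_\lambda(\boldsymbol\sigma^{\tilde t,S})\le\theta\,E_\lambda(\boldsymbol\sigma^{t,S})\qquad\text{for all }\lambda>0\text{ and }S\ge S_0 .$$

The proof is in Appendix D. We apply this criterion in Section 6, after reviewing earlier work.

## 5 Related work

Earlier Gaussian analyses go from a target, or a class of targets, to a schedule. Sabour, Fidler and Kreis [9] solve the isotropic case exactly and obtain equal steps in $\arctan(\sigma/\sqrt\lambda)$. Benita, Elad and Keshet [1] formulate the anisotropic problem and solve it numerically. Sun, Poor and Zhang [10] derive the KL loss and its leading term for large $S$, and optimize that term for each eigenvalue and within a one-parameter family. Our limit (13) is a version of their expansion that is uniform in $\lambda$. Hurault, Moreau and Peyré [11] expand the error of more general discretizations and use it to tune their parameters. Becker et al. [12] design the schedule and the solver together, and obtain minimax Gaussian samplers from Zolotarev's approximants. To our knowledge, the set of all optimal DDIM schedules and the set of undominated ones have not been characterized before.

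Several of our tools are classical. Admissibility, and its link with optimality for a mixture through a separating hyperplane, come from Wald's decision theory [15]. By Lemma 3.1, $J_p$ is a scalar quantization cost with absolute error, and (6) is the median form of Lloyd's condition [16]. Uniqueness of locally optimal quantizers is known for log-concave weights [17], but the weights in $\mathcal P$ need not be log-concave. Spacing points by the square root of a local cost is familiar from quantization, and is used for diffusion schedules in [13]. Our passage from a measure to finitely many equally weighted eigenvalues follows the idea of the averaging sets of Seymour and Zaslavsky [18].

## 6 Application to existing schedules

### 6.1 The EDM family

The EDM schedule [5] with parameter $\rho\ne0$ spaces $\sigma_s^{1/\rho}$ equally. We let $\rho=\infty$ denote the geometric schedule. This family needs no fineness assumption.

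**Proposition 6.1.** *For every $S\ge2$, the EDM schedule is admissible if and only if $|\rho|\ge1$. If $1<|\rho|\le\infty$, it is the unique minimizer of the KL loss for some finite-dimensional $\boldsymbol\Sigma$, depending on $\rho,a,b,S$.*

The certificate is $F(z)=\rho z^{1/\rho}$. With $x_s=\sigma_s^{1/\rho}$, equation (6) reads $x_s(x_{s-1}+x_{s+1})=2x_s^2$. The full proof is in Appendix C.

For $\rho=1$, strict concavity in the proof of Proposition 4.2 gives $\partial_sE_\lambda>0$ for every $\lambda$. This schedule is admissible but not spectral, so the word "limit" cannot be dropped from Theorem 4.3.

### 6.2 Löwner clocks

The following clocks satisfy (8), with $F$ given up to a positive factor. Rescaling $\sigma$ preserves the property.

| Schedule | Clock | $F(z)$ |
|---|---|---|
| Cosine without offset [4] | $t=\arctan\sigma$ | $z/(1+z)$ |
| EDM [5], $\lvert\rho\rvert\ge1$ | $t=\rho\,\sigma^{1/\rho}$ | $\rho z^{1/\rho}$ |
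| Geometric | $t=\log\sigma$ | $\log z$ |
| Elliptic [12], $0<m<1$ | $t'^{\,-2}=(\sigma^2+1)(\sigma^2+1-m)$ | $\log\dfrac{z+1-m}{z+1}$ |
| Flow matching [8] | $t=\sigma/(1+\sigma)$ | $-\dfrac{1+3\sqrt z}{3(1+\sqrt z)^3}$ |

In the elliptic row, $F'(z)=\int_{1-m}^1(z+\lambda)^{-2}d\lambda$, which has the form (4). In the last row, $F$ is analytic in the upper half-plane, is continuous on its closure, and vanishes at infinity. Its imaginary part is $0$ on the positive axis and $8y^3/(3(1+y^2)^3)$ at $z=-y^2$, $y\ge0$. The maximum principle gives $\operatorname{Im}F\ge0$.

### 6.3 Dominated clocks

**Proposition 6.2.** *Suppose a clock is the restriction of a real-analytic function of $\bar\alpha=1/(1+\sigma^2)$, defined on an open interval containing $(0,1]$ or containing $[0,1)$. Then it is not a Löwner clock, for any choice of $a<b$.*

*Proof.* By analyticity, (8) would hold for all $\sigma>0$. By (4), $F'(z)$ is positive and nonincreasing, and $z^2F'(z)$ is positive and nondecreasing.

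In the first case $t$ is analytic in $\sigma^2$ at $0$. Then $t'(\sigma)\to0$ as $\sigma\to0$, which contradicts the first property. In the second case $t$ is analytic in $\sigma^{-2}$ at $0$. Then $\sigma^2t'(\sigma)\to0$ as $\sigma\to\infty$, which contradicts the second. ∎

**Linear schedule.** The continuous form of the schedule of [3] is $-\log\bar\alpha=\beta_0t+\frac12(\beta_1-\beta_0)t^2$, with $0<\beta_0\le\beta_1$. Its inverse is analytic through $\bar\alpha=1$, so Theorem 4.5(b) applies.

The defect is also visible at a practical step count. Take the original 1000 levels, with $\beta$ running from $10^{-4}$ to $0.02$, and keep every twentieth level starting from the first. The three lowest values of $\sigma$ are $0.0100$, $0.0794$ and $0.1437$. By Proposition 4.2, moving the middle one to the mean of the other two, about $0.0769$, helps on every Gaussian target.

**Sigmoid and truncated cosine schedules.** In [6, 7], $\bar\alpha$ is an affine function of $\chi(x_0+(x_1-x_0)t)$, normalized to run from $1$ to $0$. Here $\chi$ is a logistic function or a positive power of $\cos(\pi x/2)$. Proposition 6.2 covers every such sigmoid schedule. It also covers every such cosine schedule for which $[x_0,x_1]$ is a proper subinterval of $[0,1]$.

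Of the eight baseline families tabulated in [1], EDM and Cosine $(0,1,1)$ are therefore Löwner clocks. The other six are dominated for all large $S$.

## 7 Discussion

Optimality for a Gaussian model is a restrictive property of a schedule, however many eigenvalues the model has. For EDM, the resemblance observed in [1] reflects exact KL-optimality for a suitable covariance. For sigmoid schedules with many steps the resemblance can only be approximate, since one competitor is better for every covariance.

**Limitations.** We do not treat non-Gaussian data, learned denoisers or other solvers. We exclude the endpoint bias present in the objectives of [1], which can partly cancel discretization error. An admissible schedule may still be poor for a given dataset, and we do not estimate the gain $1-\theta$ or the constant $C_0$. Finally, we do not know whether every Löwner schedule that is not fine is admissible. Theorem 4.4 shows that the order $R$ is sharp for uniqueness of critical points, but does not decide that question.

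## Appendix A. The Hessian at a Critical Schedule

All implied constants in this appendix are absolute.

**Lemma A.1.** *Let $p\in\mathcal P$, and suppose $J_p$ has a fine critical schedule with $S$ steps. Then every critical schedule of $J_p$ with $S$ steps has $h\le1$ and $\nabla^2J_p\succ0$. If $S\ge C_0R$, its numbers $\ell_s=\int_{u_{s-1}}^{u_s}\sqrt p$ agree up to a factor $1+O((R/S)^{3/2})$.*

*Proof.* The function $\zeta=(\log\kappa_\lambda)'$ takes values in $[-1,1]$ and satisfies $\zeta'=(\zeta^2-1)/2$. Thus $\kappa_\lambda^{(j)}/\kappa_\lambda$ is a fixed polynomial in $\zeta$. Integrating over $\lambda$ gives
$$|p'|\le p,\qquad |p^{(j)}|=O(p)\quad(j\le4).$$
By (5), the Hessian $H$ of $J_p$ is tridiagonal, with
$$H_{ss}=2p(u_s)-\tfrac12p(m_s)-\tfrac12p(m_{s+1}),\qquad H_{s-1,s}=-\tfrac12p(m_s).\tag{9}$$
Put $v=p^{-1/2}$ and $v_s=v(u_s)$. Write $\xi_s=v_sy_s$, with $y_0=y_S=0$. Comparing coefficients gives
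$$\xi^\top H\xi=\sum_{s=1}^S\tfrac12p(m_s)v_{s-1}v_s\,(y_s-y_{s-1})^2+\sum_{s=1}^{S-1}r_sy_s^2,\tag{10}$$
where
$$r_s=2-\tfrac12p(m_s)v_s(v_s+v_{s-1})-\tfrac12p(m_{s+1})v_s(v_s+v_{s+1}).$$

**Step 1: a local cancellation.** Fix an interior point $u_s$ of a critical schedule. Put $P(x)=p(u_s+x)/p(u_s)$ and $\alpha=P'(0)$, and define
$$A(x)=2\int_0^{x/2}P,\qquad N(x)=\int_0^x\sqrt P,\qquad Q(x)=\tfrac12P(x/2)\big(1+P(x)^{-1/2}\big)-1 .$$
Criticality says that $A(h_{s+1})=-A(-h_s)$. We also have
$$\frac{\ell_{s+1}}{\ell_s}=-\frac{N(h_{s+1})}{N(-h_s)},\qquad r_s=-Q(h_{s+1})-Q(-h_s).$$
Suppose one of $h_s,h_{s+1}$ is below a small absolute constant. Since $e^{-|x|}\le P(x)\le e^{|x|}$, criticality forces the two gaps to be within a factor $2$ of each other.

Both $A(x)$ and $N(x)$ equal $x+\alpha x^2/4+O(x^3)$. In $Q$ the terms containing $P''(0)$ cancel at second order, leaving $Q(x)=\alpha x/4+\alpha^2x^2/16+O(x^3)$. Using $A$ as the coordinate near $0$, we obtain
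$$N=A+c_1A^3+O(A^4),\qquad Q=\tfrac\alpha4A+c_2A^3+O(A^4),$$
with $c_1,c_2=O(1)$. Evaluating at two opposite values of $A$ gives
$$\log(\ell_{s+1}/\ell_s)=O\big(\min(h_s,h_{s+1})^3\big),\qquad r_s=O(h_s^4).\tag{11}$$

**Step 2: fineness as a property of the weight.** Rescale $p$ so that $\int_I\sqrt p=S$. Then the $\ell_s$ have mean $1$. Put $n(u)=\int_{u_0}^u\sqrt p$ and $\delta=1+\min(n,S-n)$. We claim that
$$v^2\le\eta/\delta\quad\text{on }I,\qquad\text{with }\eta=O(1/C_0).\tag{12}$$

First suppose $S\ge C_0R$. From $|p'|\le p$ we get
$$nv\le2e^{(u-u_0)/2},\qquad (S-n)v\le2e^{(u_S-u)/2}.$$
Note that $e^{(u_S-u_0)/2}=R$. The product of the two bounds gives $\min(n,S-n)v^2\le8R/S$, and their sum gives $v\le4R/S$. So (12) holds with $\eta=O(R/S)$.

Now suppose some critical schedule has $C_0Sh^2<1$. By (11), its $\ell_s$ agree up to a factor $e^{O(Sh^3)}\le2$, so $\ell_s\ge\frac12$. On its $s$-th gap, $v\le e^{h/2}h_s/\ell_s\le4h$. Since $\delta\le S$, (12) holds with $\eta=16/C_0$.

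**Step 3: the gaps of any critical schedule.** Take an arbitrary critical schedule. On a gap with $\ell_s\le2$, the function $\delta$ varies by at most a factor $3$. Since $h_s=\int_{\rm gap}v\,dn$, (12) and Hölder's inequality give
$$h_s^2\le\frac{12\eta}{\delta(u_s)},\qquad h_s^3\le4\int_{\rm gap}v^3\,dn .$$
Also by (12), $\int_0^Sv^3\,dn\le4\eta^{3/2}$. The sum of $h_s^3$ over all gaps with $\ell_s\le2$ is therefore at most $16\eta^{3/2}$.

Choose $j$ with $\ell_j\le1$, and move outward from it one gap at a time. As long as the gaps already visited have $\ell_s\le2$, (11) applies and shows that the next $\ell_s$ is within a factor $e^{O(\eta^{3/2})}\le\sqrt2$ of $\ell_j$. The induction therefore reaches every gap.

This proves the last assertion of the lemma, and gives $\frac12\le\ell_s\le2$ for all $s$. Hence $h\le1$ and
$$h_s^2\le\frac{24\eta}{\min(s,S-s)},\qquad1\le s\le S-1 .$$

**Step 4: positivity.** Hardy's inequality [19] states that $\sum_{s=1}^Sy_s^2/s^2\le4\sum_{s=1}^S(y_s-y_{s-1})^2$ when $y_0=0$. Applying it from both ends, and using (11) and Step 3, we get
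$$\sum_s|r_s|y_s^2\le O(\eta^2)\sum_s\frac{y_s^2}{\min(s,S-s)^2}\le O(\eta^2)\sum_s(y_s-y_{s-1})^2 .$$
The coefficients in the first sum of (10) are at least $\frac12e^{-h/2}\ge\frac14$. Thus $H\succ0$ when $C_0$ is large. ∎

## Appendix B. The Number of Critical Points

Let $\Delta$ be the closed simplex $u_0\le u_1\le\dots\le u_S$. Its interior points are the schedules. By (3), our objectives are smooth near $\Delta$, and (7) holds on all of $\Delta$.

**Lemma B.1.** *Let $L$ be smooth near $\Delta$. Suppose that at each point of $\Delta$ we have $\nabla L=\nabla J_p$ for some $p\in\mathcal P$, which may depend on the point. Then all local minimizers of $L$ on $\Delta$ are interior. If also $\nabla^2L\succ0$ at every interior critical point, then $L$ has exactly one critical point in $\Delta$, and it is the unique minimizer.*

*Proof.* Consider the flow $\dot u=-\nabla L$, with $u_0$ and $u_S$ fixed. If $h_s=0$, then (5) gives $\dot u_s\ge0\ge\dot u_{s-1}$. Moreover $\dot h_s>0$ if a neighboring gap is positive. Every boundary point has a zero gap next to a positive one. So at every boundary point, $-\nabla L$ is a nonzero vector in the tangent cone of $\Delta$. This proves the first claim.

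A closed convex set is forward invariant under a smooth field that lies in its tangent cone at every boundary point [20]. Hence the flow stays in $\Delta$. Under the Hessian assumption, the critical points are isolated, finite in number and attracting. Each trajectory of the gradient flow converges to one of them. Their basins are disjoint relatively open sets covering the connected set $\Delta$, so there is only one. ∎

### B.1 Proof of Theorem 4.4: uniqueness

Let $S\ge C_0R$. By (7), a critical schedule of $\mathcal L_{\boldsymbol\Sigma}$ is a fine critical schedule of $J_q$. Lemma A.1 gives $\nabla^2J_q\succ0$ and $h\le1$ there, so $E_{\lambda_i}\le\frac12$. Both functions $\phi$ are convex on $[0,\log4]$. Hence
$$\nabla^2\mathcal L_{\boldsymbol\Sigma}=\nabla^2J_q+\sum_ic(\lambda_i)\phi''(E_{\lambda_i})\nabla E_{\lambda_i}\nabla E_{\lambda_i}^\top\succ0,$$
and Lemma B.1 applies. ∎

### B.2 Proof of Theorem 4.4: two local minimizers

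Let $2\le S\le R/C_0$, and rescale so that $a=1$ and $b=R$. Use the eigenvalues $\lambda_-=1$ and $\lambda_+=R^2$, with errors $E_\pm$ and weights $k_\pm$. Put
$$L_w=(1-w)\phi(E_-)+w\,\phi(E_+),\qquad0\le w\le1 .$$
By choosing multiplicities, $L_w$ is a positive multiple of some $\mathcal L_{\boldsymbol\Sigma}$ for a dense set of $w$.

Let $\vartheta_s^\pm=\arctan(\sigma_s/\sqrt{\lambda_\pm})$ and $T_s^\pm=\tan(\vartheta_s^\pm-\vartheta_{s-1}^\pm)$. Each sequence of angles spans less than $\pi/4$, so $0<T_s^\pm<1$. From (1),
$$E_\pm=\sum_s\log\big(1+(T_s^\pm)^2\big),\qquad\partial_sE_\pm=\sqrt{k_\pm(u_s)}\,\big(T_s^\pm-T_{s+1}^\pm\big).$$

*Claim: no local minimizer of any $L_w$ has $\sigma_1=20$.*

Suppose one does. Put $B_-=(1-w)\phi'(E_-)$ and $B_+=w\phi'(E_+)$, which are nonnegative and not both zero. Both losses satisfy $\phi''(E)\le(1+1/E)\phi'(E)$. With $T=\max(T_1^\pm,T_2^\pm)$ we have $E_\pm\ge T^2/2$ and $(\partial_1E_\pm)^2\le k_\pm(u_1)T^2$. Hence
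$$(1+1/E_\pm)(\partial_1E_\pm)^2\le3k_\pm(u_1).$$
Combining this with (9), and using $e^{u_1}=400$ and $e^{m_1}=20$, we get
$$0\le\partial_1^2L_w\le\sum_\pm B_\pm\big(5k_\pm(u_1)-\tfrac12k_\pm(m_1)\big)\le-\frac{B_-}{100}+\frac{2000B_+}{R^2}.$$
Thus $B_+>0$ and $B_-/B_+\le2\cdot10^5/R^2$.

The first-order conditions read
$$T_{s+1}^+-T_s^+=\frac{B_-}{B_+}\,\omega_s\,(T_s^--T_{s+1}^-),\qquad\omega_s=\frac{R^2+\sigma_s^2}{R(1+\sigma_s^2)} .$$
The $\omega_s$ are positive, decreasing and at most $R$. Summation by parts gives, for every $j$,
$$T_j^+\le T_1^++\frac{B_-}{B_+}\,\omega_1T_1^-\le\frac{20+2\cdot10^5}{R}.$$
On the other hand, $\sum_jT_j^+\ge\vartheta_S^+-\vartheta_0^+\ge\pi/4-1/R$. For large $C_0$ this contradicts $S\le R/C_0$, and the claim follows.

By strict convexity of $-\log\cos$, the minimizer of $L_0$ has equal steps in $\vartheta^-$, so $\sigma_1\le\tan(3\pi/8)<20$. Likewise the minimizer of $L_1$ has equal steps in $\vartheta^+$, so $\sigma_1\ge\pi R/(4S)>20$.

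Consider the set of $w$ for which some global minimizer has $\sigma_1\le20$, and the corresponding set for $\sigma_1\ge20$. They are closed, nonempty and cover $[0,1]$, so they share a point $w^*$. By the claim, the minimum of $L_{w^*}$ on each of the two corresponding halves of $\Delta$ is strictly below its minimum on the slice $\sigma_1=20$. This remains true for $w$ near $w^*$. Each half then contains a local minimizer off the slice, and these are schedules by Lemma B.1. Choosing such a $w$ in the dense set finishes the proof. ∎

## Appendix C. From Certificates to Covariance Matrices

**Lemma C.1.** *Suppose $\boldsymbol\sigma$ has a non-rational certificate, with weight $p$. Then $\boldsymbol\sigma$ is a critical point of $\mathcal L_{\boldsymbol\Sigma}$ for some finite-dimensional $\boldsymbol\Sigma$. Moreover, $\boldsymbol\Sigma$ can be chosen so that a positive multiple of the weight $q$ in (7) is arbitrarily close to $p$, uniformly on $I$.*

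*Proof.* All gradients are evaluated at $\boldsymbol\sigma$. For $0<\lambda<\infty$, put
$$q_\lambda=c(\lambda)\phi'(E_\lambda(\boldsymbol\sigma))\,k_\lambda,\qquad\gamma(\lambda)=\nabla J_{q_\lambda}\in\mathbb R^{S-1}.$$
We need a nonempty finite list of eigenvalues with $\sum_i\gamma(\lambda_i)=0$.

Let $\xi\ne0$. By (5) with $F(z)=z/(z+\lambda)$, the function $\xi\cdot\nabla E_\lambda$ is rational in $\lambda$. It has a pole at $-\sigma_s^2$ whenever $\xi_s\ne0$, so it is not identically zero. Hence the continuous function $\xi\cdot\nabla J_{\kappa_\lambda}$ has finitely many zeros in $[0,\infty]$. Its integral against the certificate's measure $\nu$ vanishes, and $\nu$ has infinite support. It therefore takes both signs, and so does $\xi\cdot\gamma$.

This has two consequences. First, the convex cone generated by $\gamma$ is all of $\mathbb R^{S-1}$. We can thus express the coordinate vectors and their negatives as nonnegative combinations of finitely many values of $\gamma$. Rounding coefficients down, every vector $y$ lies within a fixed distance $D$ of a sum of $O(1+|y|)$ of these values.

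Second, $\xi\cdot\gamma$ is never constant, so the vectors $\gamma'(\lambda)$ span $\mathbb R^{S-1}$. By the inverse function theorem, sums of $S-1$ values of $\gamma$, with arguments in a compact set, cover a ball with some center $y_0$ and radius $r>0$. Fix an integer $N$ with $Nr>D$. Sums of $N(S-1)$ values then cover the ball of radius $Nr$ about $Ny_0$.

Approximate $y-Ny_0$ as in the first consequence, and absorb the remainder in this ball. It follows that every $y$ is exactly a sum of $O(1+|y|)$ values of $\gamma$, with arguments in a fixed compact subset of $(0,\infty)$.

Now approximate $p$ within $\varepsilon$ on $I$ by a finite sum $p_1=\sum_jw_jq_{\lambda_j}$ with positive rational $w_j$. Since $\nabla J_p=0$, we have $\nabla J_{p_1}=O(\varepsilon)$. For a large common denominator $M$, take $Mw_j$ copies of each $\lambda_j$. Add $O(1+M\varepsilon)$ further eigenvalues whose values of $\gamma$ sum to $-M\nabla J_{p_1}$. The resulting $\boldsymbol\Sigma$ has $\nabla\mathcal L_{\boldsymbol\Sigma}=0$ and $q/M=p+O(\varepsilon+1/M)$, with constants independent of $\varepsilon$ and $M$. ∎

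We also use two observations.

**(O1)** *A unique minimizer $\boldsymbol\sigma$ of $J_p$, with $p\in\mathcal P$, is admissible.* If $\boldsymbol\tau$ dominates it, then $J_{\kappa_\lambda}(\boldsymbol\tau)\le J_{\kappa_\lambda}(\boldsymbol\sigma)$ for all $\lambda\in[0,\infty]$, by continuity. Integrating gives $J_p(\boldsymbol\tau)\le J_p(\boldsymbol\sigma)$. Hence $\boldsymbol\tau=\boldsymbol\sigma$, a contradiction.

**(O2)** *Let $q$ be the weight (7) at $\boldsymbol\sigma$. For the KL loss, every schedule $\boldsymbol\tau$ satisfies*
$$\mathcal L_{\boldsymbol\Sigma}(\boldsymbol\tau)-\mathcal L_{\boldsymbol\Sigma}(\boldsymbol\sigma)\ge J_q(\boldsymbol\tau)-J_q(\boldsymbol\sigma).$$
*The same holds for the Wasserstein loss if $\boldsymbol\sigma$ has $Sh^2\le1$.*

It suffices to show that $\phi(\tilde E)\ge\phi(E)+\phi'(E)(\tilde E-E)$, where $E=E_\lambda(\boldsymbol\sigma)$ and $\tilde E=E_\lambda(\boldsymbol\tau)$. For the KL loss this is convexity. For the Wasserstein loss, $E\le h/2\le\frac12$, so convexity covers $\tilde E\le\log4$. If $\tilde E>\log4$, then $\phi(\tilde E)\ge\frac14$. Since $\phi(E)\le E\phi'(E)$, $\phi'(E)\le E/2$ and $\tilde E\le|I|/2\le Sh/2$, the right side is at most $\phi'(E)\tilde E\le Sh^2/8<\frac14$.

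### C.1 Proof of Theorem 4.3

Theorem 4.1 gives $1\Rightarrow2$ and $3\Rightarrow2$. Suppose $\boldsymbol\sigma$ is fine and critical for $J_p$, with $p\in\mathcal P$. Lemmas A.1 and B.1 show that it is the unique minimizer of $J_p$. By (O1), $2\Rightarrow1$.

Next suppose the certificate is non-rational, and take $\boldsymbol\Sigma$ from Lemma C.1. If $S\ge C_0R$, Theorem 4.4 shows that $\boldsymbol\sigma$ is the unique minimizer of $\mathcal L_{\boldsymbol\Sigma}$. If instead $C_0Sh^2<1$, note that $\boldsymbol\sigma$ is a fine critical schedule of $J_q$, and hence its unique minimizer. Then (O2) gives the same conclusion. This proves the last assertion of the theorem.

For $2\Rightarrow3$, let $F$ be any certificate, with weight $p$, and let $\boldsymbol\sigma^\varepsilon$ minimize $J_{p+\varepsilon}$ on $\Delta$. By Lemma B.1 it is a critical schedule, so it has the certificate $F+\varepsilon\log$. This certificate is non-rational because its measure has full support. Since $\boldsymbol\sigma$ is the unique minimizer of $J_p$, compactness gives $\boldsymbol\sigma^\varepsilon\to\boldsymbol\sigma$ as $\varepsilon\downarrow0$. Fineness is an open condition, so $\boldsymbol\sigma^\varepsilon$ is spectral for small $\varepsilon$. ∎

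### C.2 Proof of Proposition 6.1

If $0<\rho<1$, the sequence $\sigma_s$ is strictly concave. If $-1<\rho<0$, the sequence $1/\sigma_s$ is strictly concave. In both cases Proposition 4.2 gives a dominating schedule.

If $|\rho|\ge1$, then $p(u)=e^{u/\rho}$ belongs to $\mathcal P$, and (3) gives
$$J_p=\rho^2\sum_s\big(\sigma_s^{1/\rho}-\sigma_{s-1}^{1/\rho}\big)^2 .$$
For $\rho=\infty$ we have $p=1$ and $J_p=\frac14\sum_sh_s^2$. Thus the EDM schedule is the unique minimizer of $J_p$ on $\Delta$, and the Hessian there is positive definite. It is admissible by (O1).

For $|\rho|>1$ the certificate is non-rational. Take $\boldsymbol\Sigma$ from Lemma C.1, with a multiple $\tilde q$ of $q$ close to $p$. By (5) and (9), $J_{\tilde q}$ is close to $J_p$ in $C^2(\Delta)$. It is therefore strictly convex on a fixed ball around the EDM schedule, and has no global minimizer outside that ball. The EDM schedule is a critical point of $J_{\tilde q}$, so it is the unique minimizer. Now apply (O2). ∎

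## Appendix D. Proof of Theorem 4.5

Normalize the clock so that $t(b)-t(a)=1$, and define $g$ on $I$ by $1/g(u)=\frac{d}{du}t(e^{u/2})$. Then $\int_I1/g=1$ and $g^{-2}=\frac14e^u\,t'(e^{u/2})^2$. So $t$ is a Löwner clock exactly when $g^{-2}$ is the restriction of a weight in $\mathcal P$.

The gaps of $\boldsymbol\sigma^{t,S}$ satisfy $h_s=(1+o(1))\,g(m_s)/S$, uniformly in $s$. Since $|(\log\kappa_\lambda)'|\le1$, the $s$-th gap contributes $e^{O(h)}\kappa_\lambda(m_s)h_s^2/4$ to $J_{\kappa_\lambda}$. Any sequence of schedules with these gap asymptotics therefore satisfies
$$S\,J_{\kappa_\lambda}=\frac{1+o(1)}4\int_I\kappa_\lambda\,g,\qquad\text{uniformly in }\lambda\in[0,\infty].\tag{13}$$

**(a)** Let $p\in\mathcal P$ equal $g^{-2}$ on $I$, and let $\boldsymbol\tau^S$ minimize $J_{p+1/S}$. This schedule has a non-rational certificate, so it is spectral for $S\ge C_0R$ by Theorem 4.3. By Lemma A.1, the integrals of $\sqrt{p+1/S}$ over its gaps agree up to a factor $1+o(1)$. Its increments in $t$ are therefore $(1+o(1))/S$, uniformly in $s$. This gives the first limit, and (13) gives the second.

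If a schedule improved on $\boldsymbol\sigma^{t,S}$ by a fixed factor $\theta<1$ at every $\lambda$, then for large $S$ it would strictly improve on $\boldsymbol\tau^S$ at every $\lambda$. This is impossible because $\boldsymbol\tau^S$ is spectral.

**(b)** The set $K$ of weights $\int\kappa_\lambda\,\nu(d\lambda)$, with $\nu$ a probability measure on $[0,\infty]$, is convex and compact in $L^2(I)$. By hypothesis it is disjoint from the line $\mathbb R\,g^{-2}$. Strict separation gives $\psi\in L^2(I)$ with $\int_I\psi g^{-2}=0$ and $\int_I\psi\kappa_\lambda\le-1$ for all $\lambda$. Adding a small positive constant and then approximating in $L^2$, we obtain a continuous $\psi$ with
$$\int_I\psi\,g^{-2}>0,\qquad\int_I\psi\,\kappa_\lambda\le0\quad\text{for all }\lambda .$$

For small $\varepsilon>0$ the function $g+\varepsilon\psi$ is positive, and
$$\theta_1:=\int_I\frac1{g+\varepsilon\psi}=1-\varepsilon\int_I\psi g^{-2}+O(\varepsilon^2)<1 .$$
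Put $\tilde g=\theta_1(g+\varepsilon\psi)$. Then $\int_I1/\tilde g=1$, so $\tilde g$ defines a normalized clock $\tilde t$. Moreover,
$$\int_I\kappa_\lambda\tilde g\le\theta_1\int_I\kappa_\lambda g\qquad\text{for all }\lambda .$$
By (13), the claim holds for any $\theta\in(\theta_1,1)$ and all large $S$. ∎
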